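\documentclass[11pt,a4paper]{scrartcl}
\usepackage[margin=0.9in,bottom=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}

\title{Triple-logarithmic competitive ratio for \\ randomized buffer reordering on line metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-2cm}

\begin{abstract}
We study the online reordering buffer problem with a buffer of size $k$ on a
line of $n$ equidistant sites. Let $\Lambda=\min\{k,\log n\}$. We show that the
optimal competitive ratio of randomized algorithms (against an oblivious
adversary, with no limit on running time) is at least
$\Omega(\log\log\Lambda)$ and at most $O((\log\log\Lambda)^5)$. In particular,
for $k\ge\log n$ it equals $(\log\log\log n)^{\Theta(1)}$. The best published
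upper bound was $O(\Lambda)$, and the best published lower bound was a constant.
\end{abstract}

\section{Introduction}

In the reordering buffer problem, a single server travels in a metric space and
serves requests that are revealed one by one. A request is served when the
server visits its position. The algorithm may postpone service, but after it
reacts to an arrival, at most $k$ requests may remain pending. All requests must
be served in the end, and the cost is the distance traveled. (Some papers count
the arriving request as part of the buffer, which shifts $k$ by one.)

The problem was introduced by R\"acke et al.~\cite{RSW02}. On uniform metrics,
its randomized competitive ratio is $\Theta(\log\log k)$~\cite{ACER11,AR13}, and
on stars with weight ratio $\gamma$ it is
$O((\log\log (k\gamma))^2)$~\cite{AIMR15}. For general $n$-point metrics, the
known ratios are $O(\log n\cdot\log k)$~\cite{ERW10,ER17} and, for aspect ratio
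$\gamma$, $O(\log\gamma+\min\{\log n,\log k\})$~\cite{KR17}.

\subsection{Line metrics and buffer downscaling}

The line of $n$ equidistant sites models the movement of a disk arm. Khandekar
and Pandit~\cite{KP10} gave a randomized $O(\log^2 n)$-competitive algorithm for
it. Gamzu and Segev~\cite{GS09} gave a deterministic $O(\log n)$-competitive
algorithm, later simplified by Englert~\cite{Eng18}, and a deterministic lower
bound of $2.154$. As a ratio of $O(k)$ is achievable in any metric~\cite{EW05},
the best known bound is $O(\min\{k,\log n\})$. Van Stee~\cite{vS18} asked whether
a constant ratio is possible. Recently, Bienkowski et al.~\cite{BBD26} obtained
the ratio $\Theta(\log n/\log\log n)$ for the related problem of non-clairvoyant
service with delay on the line, and noted that the bound of Gamzu and Segev
still stands.

An earlier paper by Bienkowski et al.~\cite{BBJ16} identified an obstacle; see
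also~\cite[Appendix~A]{BCU12}. Reducing the buffer by any constant fraction may
increase the \emph{offline} optimum by a factor of $\Omega(\min\{k,\log n\})$.
Hence, the known bound cannot be improved by comparing an algorithm to an
optimum with a proportionally smaller buffer. Nor can it be improved by any
analysis that tolerates an optimum with a proportionally larger one.

\subsection{Randomized ratio for line metrics (our result)}

We show that for equal buffers the ratio is far below this barrier, and we
determine it up to a polynomial.

\begin{theorem}\label{thm:main}
Consider a buffer of size $k$ and a line of $n$ equidistant sites. Let
$\Lambda=\min\{k,\log n\}$ be at least a sufficiently large constant. Against an
oblivious adversary with the same buffer size,
\begin{enumerate}
\item[(a)] there is a randomized $O((\log\log\Lambda)^5)$-competitive online algorithm;
\item[(b)] every randomized online algorithm has competitive ratio $\Omega(\log\log\Lambda)$.
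\end{enumerate}
\end{theorem}

Part (a) yields the ratio $O((\log\log\log n)^5)$ regardless of $k$, and
$O((\log\log k)^5)$ regardless of $n$. Part (b) answers the question of van Stee
in the negative. We make no claim about running time, and the exact exponent
remains open.

Section~\ref{sec:depot} solves an auxiliary game in which the server is tied to
a moving depot. Section~\ref{sec:general} applies this solution twice to obtain
part (a), and Section~\ref{sec:lower} proves part (b).

Several ingredients come from earlier work. Letting waiting requests pay for
distance goes back to~\cite{EW05,ERW10}. Exponentially growing service
probabilities are used in~\cite{BBN12,ACER12,AR13}, and our truncation of masses
is the knapsack-cover technique used in~\cite{BBN12}. The medians that every
solution has to visit are due to Barman et al.~\cite{BCU12}.
Lemma~\ref{lem:short} adapts the argument of~\cite{GS09}. The lower bound is a
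line analogue of the one in~\cite{ACER11}, and it uses anchors as
in~\cite{BBJ16}.

Throughout the paper, the sites are $0,\dots,n-1$ and $\log$ is binary. A
\emph{sweep of radius $r$} visits all sites within distance $r$ of the server
and returns, at cost at most $4r$. We let $P$ be the power of two in
$[\log^3\Lambda,\,2\log^3\Lambda)$ and set
$\lambda=\log P=\Theta(\log\log\Lambda)$.

\section{Main construction}\label{sec:depot}

Fix integers $K\ge g\ge1$ such that
\begin{equation}\label{eq:params}
K=O(\Lambda\cdot g), \qquad\text{and}\qquad g=1 \ \text{ or }\ \log n\le\Lambda .
\end{equation}
In the \emph{depot game}, the server is stationed at a site $x$, called the
depot, and it may perform sweeps at any moment. The input is a finite sequence
of operations of three kinds.
\begin{itemize}
\item A \emph{move} shifts the depot, and the server with it, to an adjacent site.
\item An \emph{arrival} creates a request at a site other than $x$.
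\item A \emph{query} has a real weight $\rho>0$. The algorithm may perform
sweeps, and then it must answer with an integer $N$ that is at least the number
of its pending requests.
\end{itemize}
The input starts with a query. After an answer $N$, at most $\max\{K/2-N,0\}$
requests arrive before the next query. When the input ends, the algorithm serves
all requests. We write $D$ for the number of moves and $Y$ for the total weight
of the queries.

We compare the algorithm to a \emph{schedule}, which is a set of sweeps from the
depot, performed at arbitrary moments. A request becomes \emph{cleared} when,
after its arrival, it is reached by the depot or by a sweep of the schedule. We
require that a schedule leaves at most $K$ requests uncleared at any moment, and
none at the end. Its \emph{cost} is $D$ plus the total radius of its sweeps. A
query with answer $N$ is \emph{loose} if at most $N-g$ requests are uncleared
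when it is issued.

\begin{lemma}\label{lem:key}
There is a randomized online algorithm for the depot game whose answers do not
depend on its random choices, and which has the following properties for any
input and any schedule of cost $C$.
\begin{enumerate}
\item[(a)] The total weight of loose queries is $O(\lambda^2C+Y/\Lambda)$.
\item[(b)] The expected cost of the algorithm is $O(\lambda\cdot(Y+C))$.
\end{enumerate}
\end{lemma}

The algorithm treats two kinds of requests differently. As long as the depot
does not recede from a request, serving it later is about as cheap as serving it
now. We serve such requests with slowly growing probabilities. When the depot
recedes, we have to decide at once, and we use a deterministic system of
permits.

Let $\mu=g/\Lambda^2$ and $\alpha=12\lambda$. All bookkeeping below is
deterministic. Random choices only trigger additional sweeps, and being served
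by a sweep does not by itself change the status of a request. The algorithm
keeps a real-valued \emph{clock}, advanced by moves and queries. We describe and
analyze the requests to the right of the depot; those to the left are handled
symmetrically.

\paragraph{Cells.}
A \emph{cell} of \emph{size} $w\in\{1,2,4,\dots\}$ is an interval $[a,a+w)$,
where $w$ divides $a$. Its \emph{gap} is $a-x$. An arriving request enters the
largest cell that contains its site and whose gap is at least its size. A cell
of size $w$ can be emptied in three ways.
\begin{itemize}
\item When its gap drops below $w$, it is \emph{split}, and its requests enter
its two halves. (For $w=1$, they are served by the depot.)
\item When its gap reaches $8w$, it is \emph{abandoned}, and its requests form a
\emph{group}.
\item The algorithm may \emph{flush} it by a sweep of radius $9w$.
\end{itemize}
Thus, a request enters a cell at a gap smaller than $3w$, and the gap of a
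nonempty cell lies in $[w,8w)$. In particular, $O(1)$ cells of each size are
nonempty at a time. A \emph{phase} of a cell is a maximal period in which it is
nonempty. Each phase has a \emph{timer}, initially zero. For the objects defined
below, \emph{size} always means the size of the underlying cell, and \emph{mass}
means the number of requests.

\paragraph{Bundles.}
A mass $m\in\{1,2,4,\dots\}$ is \emph{standard} if $\mu/2<m\le K$. There are
$O(\log\Lambda)$ standard masses, and each has a global counter $T_m$, increased
by queries. When a cell first holds at least $m$ requests in a phase, the first
$m$ of them form a \emph{bundle} $S$ of mass $m_S=m$. The \emph{load} of $S$ is
the increase of $T_m$ since its creation, and it is frozen when the phase ends.

A bundle of size $w$ \emph{ripens} when its load reaches $w$. From then on, its
\emph{value} is $p_S=2^{\lfloor \mathrm{load}/w\rfloor}/P$. A ripe bundle of the
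cell $[a,a+w)$ is \emph{available} until one of the following happens:
\begin{enumerate}
\item[(E1)] one of its requests is flushed or abandoned;
\item[(E2)] another bundle with the same cell and mass ripens;
\item[(E3)] its phase has ended by a split, and the depot is at distance at
least $w/2$ from $a-w$.
\end{enumerate}
Each bundle draws an independent uniform threshold from $[0,1]$. An available
bundle is \emph{lucky} if its value is at least its threshold.

\paragraph{Permits.}
A group of size $w$ and mass $m$, abandoned at clock time $t$, has the
\emph{horizon} $[t,t+h]$, where $h=w/m$. The group is \emph{light} if
$m\le\mu/(2\Lambda^2)$, and \emph{heavy} otherwise. We set $\Gamma=\Lambda$ for
light groups and $\Gamma=P$ for heavy ones. Each group becomes either a leader
or a follower.

A \emph{leader} of size $W$ is served at once by a sweep of radius $9W$, and it
opens a \emph{permit}. The \emph{age} of the permit is the clock time since its
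opening, and its \emph{low point} $y$ is the leftmost depot position since then.
The permit closes when the gap of the leader's cell leaves $[3W,12W)$ or its age
reaches $W/\mu$. Hence, each cell has at most one open permit, and $O(1)$
permits of each size are open at a time.

A newly abandoned group with parameters $w,h,\Gamma$ becomes a \emph{follower}
of an arbitrary open permit on the same side that satisfies
\begin{equation}\label{eq:join}
w\le W/P,\qquad x-y\le W/P,\qquad \max\{\mathrm{age},\,W/K\}\le h/\Gamma .
\end{equation}
If there is no such permit, the group becomes a leader.

A permit of size $W\ge P$ \emph{collects} its waiting followers by a sweep of
radius $11W/P$. It does so whenever $y$ reaches a new multiple of $W/P$,
whenever its age reaches $2^jW/K$ for an integer $j\ge0$, and when it closes.
The sites of waiting followers are at most $y+11W/P$, and those to the left of
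the depot have already been visited. Hence, a collection indeed serves all
waiting followers. There are $4P+O(\log\Lambda)$ collections, so a leader and
its permit cost $O(W)$ in total. By~\eqref{eq:join}, a follower waits for at
most $h/\Gamma$ units of clock time.

\paragraph{Operations.}
A request is \emph{active} if it is in a cell or in a waiting follower. Every
pending request is active.

At a move, we advance the clock by $1/K$, shift the depot, split cells, update
permits and abandon cells, in this order. Collections that fall due while the
clock advances are performed immediately. At the end of the input, we flush all
cells and close all permits. A query of weight $\rho$, issued at clock time $t$,
is processed as follows.
\begin{enumerate}
\item Flush all nonempty cells of size at most $\rho$.
\item Let $e\ge0$ be the largest integer with
$\sum_S p_S\min\{m_S,e\}\ge\alpha e$, where $S$ ranges over the available
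bundles on both sides. For $\Delta>0$, the \emph{payment} of a leader is its
mass times the length of the intersection of its horizon with $[t,t+\Delta]$.
Choose the unique $\Delta$ for which $(e+g)\Delta$ plus the payments of all
leaders equals $\rho$. Set $E=\rho/\Delta$.
\item Advance the clock by $\Delta$.
\item If fewer than $e$ of the requests in cells have been served, make a
\emph{repair}. That is, take the smallest $w$ such that serving all available
bundles of size at most $w$ would raise this number to at least $e$, and perform
a sweep of radius $9w$. In either case, answer
$N=(\text{number of active requests})-e$.
\item Add $\Delta\min\{m,E\}$ to each counter $T_m$, and $\Delta\mu$ to the
timer of each nonempty cell. Serve the bundles that have become lucky. Flush
each cell whose timer has reached its size or whose current phase has a bundle
of value $1$.
\end{enumerate}

We record a few consequences. While a bundle remains available after a split,
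the two halves of its cell are neither split nor abandoned. So a request belongs
to available bundles of at most two phases. The bundles of one phase are nested
and their masses grow geometrically. Therefore, any family $\mathcal S$ of
available bundles satisfies
\begin{equation}\label{eq:union}
\textstyle\sum_{S\in\mathcal S}m_S\le4\cdot\left|\bigcup\mathcal S\right| .
\end{equation}
It follows that the available bundles contain at least $\alpha e/4\ge2e$
requests. Thus, a repair is always possible, and at most $2N$ requests are
active at the time of an answer. Consequently, at most $K$ requests are ever
active, and by~\eqref{eq:params}, $O(\Lambda)$ cells are nonempty at a time.

Next, $E\ge e+g$. This gives $g\Delta\le\rho$ and, by the maximality of $e$,
\begin{equation}\label{eq:rate}
\textstyle\sum_{S\text{ available}}p_S\cdot\Delta\min\{m_S,E\}\le\alpha\rho .
\end{equation}
Finally, by Step~1, a query increases the timer and the loads of a cell of size
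$w$ by at most $\rho<w$. So its timer never exceeds $2w$, its loads never exceed
$(\lambda+1)w$, and values never exceed $1$.

\subsection{Structure of schedules}

A time interval is a \emph{$w$-zigzag} of a function if, within this interval,
the function both rises by at least $w$ and falls by at least $w$, in either
order. The following lemma, a form of a standard fact on truncated variation,
allows us to charge the zigzags of all scales together.

\begin{lemma}\label{lem:zigzag}
Let $f$ be a finite real sequence of total variation $V$. For each $w=2^i$,
$i\in\mathbb Z$, take a family of $n_w$ $w$-zigzags of $f$ that covers each
moment $O(1)$ times. Then $\sum_w w\,n_w=O(V)$.
\end{lemma}

\begin{proof}
Losing a constant factor, we may assume that the intervals of each family are
disjoint. Let $V(\eps)$ be the maximum of
$\sum_{i=0}^{q}|f(t_{i+1})-f(t_i)|-\eps q$ over all $q\ge0$ and
$t_0<\dots<t_{q+1}$, where $t_0$ and $t_{q+1}$ are the first and the last
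moment. Then $0\le V(\eps)\le V$.

Take an optimal choice for $\eps=w/2$. Suppose that a $w$-zigzag lies within
some $[t_i,t_{i+1}]$, say with $f(t_i)\le f(t_{i+1})$. Adding the two ends of
its fall would gain at least $2w-2\eps>0$, a contradiction. Hence $q\ge n_w$,
and so $V(w/4)-V(w/2)\ge w\,n_w/4$. Summing over $w$ completes the proof.
\end{proof}

We now \emph{pad} a given schedule with additional sweeps. For each
$v\in\{1,2,4,\dots\}$, cut the trajectory of the depot greedily into consecutive
shortest $v$-zigzags. For each cut, add a sweep of radius $30v$ at the first
later moment when the depot is at distance $3v$ from its position at the cut. By
Lemma~\ref{lem:zigzag}, padding increases the cost by a constant factor, and it
keeps loose queries loose. Every $v$-zigzag contains a cut, which gives the
following property.
\begin{enumerate}
\item[(V)] Suppose that the depot goes from $y+v$ to $y$ and back, staying in
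$[y,y+v]$. Then an added sweep covering $[y,y+27v]$ is due. It occurs no earlier
than when the depot next leaves $(y-2v,\,y+3v)$, and no later than when it
reaches $y-3v$ or $y+4v$.
\end{enumerate}

From now on, we fix a padded schedule of cost $C$. We use two simple
observations about a sweep of radius $\ell$.
\begin{enumerate}
\item[(S1)] Take distinct cells of size at most $\ell$ that meet the swept
range, at most $q\ge2$ of each size. Their total size is
$\sum_{w\le\ell}O(\min\{qw,\ell\})=O(\ell\log q)$.
\item[(S2)] Take the requests in cells that the sweep clears. From then on, they
occupy only cells of size at most $\ell$, and each cell hosts at most two
\emph{cohorts} of them. One cohort is there at the time of the sweep. The other
enters, all at once, at the first later moment when the gap of the parent cell
drops below the parent's size.
\end{enumerate}

A group is \emph{touched} once any of its requests is cleared. It is
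\emph{dirty} if this happens before its abandonment, and \emph{clean} otherwise.
The \emph{cluster} of a sweep is the set of clean groups that are first touched
by it.

\begin{lemma}\label{lem:groups}
\begin{enumerate}
\item[(a)] The total size of dirty groups is $O(C)$.
\item[(b)] Take a clean group with cell $[a,a+w)$. From its abandonment up to
and including the moment it is first touched, its gap is at least
$(a-y)/2\ge4w$, where $y$ is the leftmost depot position since the abandonment.
\item[(c)] Each clean group belongs to a cluster. The cluster of a sweep of
radius $\ell$ consists of groups with distinct cells of size at most $\ell$.
\item[(d)] The total size of heavy groups is $O(C\log\Lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A dirty group with a cell $I$ of size $w$ contains a request cleared earlier
by a sweep, say of radius $\ell$. Suppose first that the gap of $I$ was at most
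$8w$ at that sweep. There are $O(1)$ such cells of each size $w\le\ell$, and by
(S2) each gives at most two groups. These groups contribute $O(\ell)$ per sweep.

Otherwise, consider the period from the last moment before the abandonment at
which the gap of $I$ was $8w$, until the abandonment. In this period, the gap
stays in $[w,8w]$ and gets below $3w$, so the period is a $w$-zigzag of the
depot. For a fixed $w$, these periods cover each moment $O(1)$ times. By
Lemma~\ref{lem:zigzag}, such groups contribute $O(D)$.

(b) Let $d=a-y\ge8w$, and let $v$ be the power of two in $(d/16,d/8]$. Since a
request entered the cell, the depot has descended to $y$ from a site above
$a-3w\ge y+5d/8$, without going below $y$. If it then climbs to
$y+4v\le a-d/2$, the sweep given by (V) has occurred. This sweep covers the
cell, as $d+w<18v$.

(c) By (b), a clean group is first touched from a distance of at least $4w$, and
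hence by a sweep. Until then, no new request can enter its cell.

(d) All requests of a cluster are uncleared just before its sweep. So the
cluster has at most $2K\Lambda^2/\mu=\Lambda^{O(1)}$ heavy groups. The claim
follows from (S1), (a) and (c).
\end{proof}

\subsection{Upper bound on the weight of loose queries}

A group is \emph{early} if it is touched no later than at the end of its
horizon. Serving an early leader may have been a waste, and the purpose of
permits is to keep this waste small.

\begin{lemma}\label{lem:leaders}
The total size of early leaders is $O(\lambda C+Y/\Lambda)$. The total size of
the other leaders is at most $Y+D$.
\end{lemma}

\begin{proof}
A leader that is not early stays untouched while the clock traverses its whole
horizon. Its size is its mass times the length of the horizon. The parts of the
horizons traversed in queries are accounted for by the payments, which total at
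most $Y$. A move contributes at most $K\cdot(1/K)=1$, as untouched leaders have
total mass at most $K$. This proves the second claim.

Call a leader \emph{slow} if its mass is at most $\mu$ and its permit closes
because of its age. If slow leaders exist, then $g>1$, so $\log n\le\Lambda$ and
$O(\Lambda)$ permits are open at a time. The final clock time is at most
$(Y+D)/g$. Thus, slow leaders have total size
$O(\Lambda\mu(Y+D)/g)=O((Y+D)/\Lambda)$.

By Lemma~\ref{lem:groups}, it remains to fix a sweep of radius $\ell$ and show
that the early leaders of its cluster that are not slow have total size
$O(\lambda\ell)$. For such a leader of size $w$, let $\tau\le h$ be the clock
time from its abandonment to the sweep. We first discard two kinds of leaders.
\begin{itemize}
\item A leader is \emph{near} if its gap at the sweep is at most $55w$. There
are $O(1)$ of them of each size, so their total size is $O(\ell)$.
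\item A leader that is not near is \emph{long} if its permit stays open for at
least $\tau/(2P)$ units of clock time. Then $w/K\le\tau\le2Pw/\mu$, where the
first inequality holds because the depot makes at least $w$ moves before the
sweep. For a fixed $w$, this range is covered by $O(\log\Lambda)$ intervals of
the form $[\sigma,2\sigma)$. A long leader with $\tau\in[\sigma,2\sigma)$ keeps
its permit open for at least $\sigma/(2P)$ of the last $2\sigma$ time units
before the sweep, so there are $O(P)$ such leaders. By (S1), long leaders have
total size $O(\ell\log(P\log\Lambda))=O(\lambda\ell)$.
\end{itemize}

We divide the remaining leaders into two families: the \emph{tiny} ones, with
$w\le\mu\tau/(2\Lambda)$, and the rest. The \emph{shadow} of a leader with cell
$[a,a+w)$ is the interval $[a-11w,\,a-10w]$. We claim that if two leaders of the
same family have intersecting shadows, then their sizes differ by a factor
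smaller than $P$. As the cells are distinct, each point then lies in
$O(\lambda)$ shadows. All shadows lie in a range of length $O(\ell)$, so the
lemma follows.

To prove the claim, take remaining leaders $G$ and $G'$ with cells $[a,a+W)$ and
$[a',a'+w')$, whose shadows intersect, and with $w'\le W/P$. Primed symbols
refer to $G'$. The leader $G'$ is abandoned with the depot at a site
$x'\in[a-11W,\,a-9W]$. Its cell lies to the left of $a-8W$, which is the depot
position at the abandonment of $G$. By Lemma~\ref{lem:groups}(b), $G'$ is
therefore abandoned after $G$. The clock time between these events is
$\theta=\tau-\tau'\ge W/K$. Let $y$ be the leftmost depot position between them.

We first show that $x'-y\le W/P$. Suppose not. Let $y+r$ be the rightmost depot
position between its first visit to $y$ and the abandonment of $G'$, and let $v$
be the power of two with $v\le r<2v$. Then $v\ge w'$.
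Lemma~\ref{lem:groups}(b) applied to $G$ gives $a-y\le22W$ and
$v\le(a-y)/2\le11W$. As in the proof of that lemma, the depot descended to $y$
from above $y+v$, so (V) applies. The sweep given by (V) comes after the
abandonment of $G'$, and it covers the cell of $G'$, which lies in $[y,y+11v]$.
Hence, when $G'$ is first touched, the depot is at a site at least
$y-3v\ge a-55W$. This means that $G$ is near, a contradiction.

In particular, $y>a-12W$. The gap of $G$ has stayed at least $4W$. Its permit
has not closed because of age either, since $W/\mu\le\theta\le h$ would make $G$
slow. So the permit is open when $G'$ is abandoned, and the first two conditions
of~\eqref{eq:join} hold. As $G'$ became a leader, the third one fails:
\[
\Gamma'\theta>h'\ge\tau', \qquad\text{and thus}\qquad \tau=\theta+\tau'<2\Gamma'\theta .
\]
Since $G$ is not long, $\theta<\tau/(2P)$. It follows that $G'$ is light,
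$\Gamma'=\Lambda$, and $\theta\le\tau'$. Then
$w'=m'h'<m'\Lambda\tau'\le\mu\tau'/(2\Lambda)$, so $G'$ is tiny. On the other
hand, $W/\mu>\theta>\tau/(2\Lambda)$, so $G$ is not tiny. This proves the claim.
\end{proof}

A request is \emph{stale} at a query if it was cleared before the query, but is
still active in Step~4. Let $s_{\mathrm c}$ and $s_{\mathrm f}$ denote the
numbers of stale requests in cells and in followers, respectively.

\begin{lemma}\label{lem:stale}
Summing over all queries, $\sum\Delta\, s_{\mathrm f}=O(C)$ and
$\sum\Delta\min\{s_{\mathrm c},E\}=O(\lambda^2C)$.
\end{lemma}

\begin{proof}
A follower contributes at most $m\cdot h/\Gamma=w/\Gamma$ to the first sum. By
Lemma~\ref{lem:groups}(d), heavy followers contribute $O(C\log\Lambda/P)=O(C)$.
A phase that ends by an abandonment of a cell of size $w$ contains at least $5w$
moves, so the groups of any fixed size have total size $O(D)$. Light groups
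exist only if $g>1$, and then there are $O(\Lambda)$ sizes. Hence, light
followers contribute $O(D)$.

For the second sum, fix a sweep of radius $\ell$. Let $Z$ be the set of requests
in cells to the right of the depot that it clears, and let $z$ be the
(nonincreasing) number of those that are still in cells. As $\min\{\cdot,E\}$ is
subadditive, it suffices to show that $\sum\Delta\min\{z,E\}=O(\lambda^2\ell)$.

Because of the timers, the values $\Delta$ sum to at most $2w/\mu$ during the
stay of a request in a cell of size $w$. A request visits at most one cell of
each size. So the queries with $z<\mu$ contribute at most
$\mu\sum_{w\le\ell}2w/\mu=O(\ell)$.

Next, consider a cohort of $u$ requests in a cell of size $w$. During its stay,
\begin{equation}\label{eq:cohort}
\textstyle\sum\Delta\min\{u,E\}=O(\lambda w).
\end{equation}
For $u<\mu$, this follows from the timer. Otherwise, the phase has a bundle of
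mass in $(u/2,u]$, and the sum is at most twice its final load.

We divide the time when $z\ge\max\{\mu,1\}$ into $O(\log\Lambda)$ periods, where
$2^j\le z<2^{j+1}$ in period $j$. Let $Z_j$ consist of the $2^j$ requests of $Z$
that are the last to leave the cells. All of them are in cells throughout period
$j$. So in this period, $\min\{z,E\}$ is at most twice the sum of $\min\{u,E\}$
over the current cohorts that meet $Z_j$.

Let $b$ be the rightmost depot position in period $j$. All of $Z_j$ lies to the
right of $b$. Thus, a cell $[a,a+w)$ that holds a request of $Z_j$ in this
period satisfies $b-w<a<b+8w$. Over all periods, we therefore need only
$O(\log\Lambda)$ cells of each size. By (S1), their total size is
$O(\lambda\ell)$. Now (S2) and~\eqref{eq:cohort} give the bound
$O(\lambda^2\ell)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}(a)]
Fix a loose query, and let $m^*$ be the total mass of the leaders that are
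untouched when it is issued. Their requests are inactive and uncleared. As $N+e$
requests are active in Step~4, we have
$N+e-s_{\mathrm c}-s_{\mathrm f}+m^*\le N-g$. That is,
$s_{\mathrm c}+s_{\mathrm f}\ge e+g+m^*$. Multiplying by $\Delta$ and using the
choice of $\Delta$, we obtain
\[
\rho\le\Delta\min\{s_{\mathrm c},E\}+\Delta\,s_{\mathrm f}+(\text{payments of touched leaders}).
\]
The truncation at $E$ is valid because $\Delta E=\rho$. A touched leader with a
positive payment is early, and all payments of a leader sum to at most its size.
It remains to sum over the loose queries and apply Lemmas~\ref{lem:leaders}
and~\ref{lem:stale}.
\end{proof}

\subsection{Upper bound on the cost of the algorithm}

The flushes, the sweeps of leaders and the collections form a schedule of their
own, because they leave only active requests uncleared. Let $A$ be its cost. Let
$X$ be the total size of all bundles that ever ripen.

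\begin{lemma}\label{lem:ripe}
$X/P\le32\alpha Y+O((A+Y)/\log\Lambda)$.
\end{lemma}

\begin{proof}
Call a ripe bundle of size $w$ and mass $m$ \emph{durable} if $T_m$ grows by at
least $w/32$ in the queries at whose Step~2 the bundle is available. As values
are at least $1/P$, inequality~\eqref{eq:rate} shows that durable bundles have
total size at most $32\alpha PY$. Every bundle ended by (E2) is durable.

A bundle of size $w$ ended by (E1) is ended either by a flush of a cell of size
$w$ or $w/2$, or by the abandonment of its own cell. In the latter case, the
group has mass above $\mu/2$ and is heavy. Each such event ends
$O(\log\Lambda)$ bundles. We apply Lemma~\ref{lem:groups}(d) to the padded
version of the algorithm's own schedule, and obtain that these bundles have
total size $O(A\log^2\Lambda)$.

Finally, take a bundle that is not durable and is ended by (E3). Suppose that
the depot is then to the right of $a-w$, and consider the function $f=x-8T_m$.
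Between the creation and the ripening of the bundle, $T_m$ grows by at least $w$
and $x$ changes by at most $7w$. So $f$ falls by at least $w$. From just before
the split until (E3), $x$ grows by at least $w/2$ and $8T_m$ by less than $w/4$.
So $f$ rises by at least $w/4$. Thus, the period from the creation until (E3) is
a $(w/4)$-zigzag of $f$. If the depot ends to the left of $a-w$, the same holds
for $x+8T_m$.

For fixed $w$ and $m$, these periods cover each moment $O(1)$ times. Indeed, the
cell stays within distance $8w$ of the depot, and by (E2) at most two periods of
one cell overlap. Both functions have total variation at most $D+8Y$. Applying
Lemma~\ref{lem:zigzag} for each standard mass, we bound the total size of these
bundles by $O((D+Y)\log\Lambda)$. The lemma follows, as $D\le A$ and
$P\ge\log^3\Lambda$.
\end{proof}

\begin{lemma}\label{lem:repair}
The expected cost of all repairs is $O(X/P)$.
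\end{lemma}

\begin{proof}
Fix a size $w$ and a maximal period in which the family $\mathcal S$ of
available bundles of size at least $w$ is nonempty, and neither this family nor
its values change. These periods are deterministic. At most one repair with
parameter $w$ occurs in the period, since such a repair needs a bundle of size
$w$ that is not fully served, and it serves all of them.

Suppose that this repair occurs. By the minimality of $w$, the lucky bundles and
the available bundles of size below $w$ together contain fewer than $e$
requests. By~\eqref{eq:union}, their masses sum to less than $4e$. Let $\hat m$
be the smallest standard mass that is at least $e$, and let
$a_S=\min\{m_S/\hat m,1\}$. Either $\hat m<2e$ or $\hat m$ is the smallest
standard mass, so in both cases $a_S\le\min\{m_S/e,1\}\le2a_S$. By the
definition of $e$,
\[
\sum_{S\in\mathcal S}p_Sa_S\ge\frac{\alpha-4}{2}
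\qquad\text{and}\qquad
U:=\sum_{\text{lucky }S\in\mathcal S}a_S<4 .
\]
For any fixed $\hat m$ that satisfies the first inequality, the independence of
thresholds gives
\[
\Pr[U<4]\le\exp(4)\cdot\mathbf E[\exp(-U)]
\le\exp\Big(4-\tfrac12\textstyle\sum_{S\in\mathcal S}p_Sa_S\Big)=O(P^{-3}).
\]
By a union bound over $\hat m$, the repair has probability $O(P^{-3}\log\Lambda)$.

A ripe bundle of size $w'$ starts $O(\lambda)$ periods for each $w\le w'$. So
the sum of $w$ over all sizes and periods is $O(\lambda X)$, and the expected
cost is $O(\lambda XP^{-3}\log\Lambda)=O(X/P)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}(b)]
Let $B$ be the sum of size times final value over all ripe bundles. Serving
lucky bundles costs $O(B)$ in expectation. For a ripe bundle $S$ of size $w$,
let $\varphi=2^{\mathrm{load}/w}/P\in[p_S,2p_S)$. At ripening, $\varphi<4/P$. A
later increase of the load by $\delta<w$ increases $w\varphi$ by at most
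$\varphi\delta\le2p_S\delta$. Hence, by~\eqref{eq:rate},
\[
B\le4X/P+2\alpha Y .
\]

We now bound the total size of flushed cells. Step~1 contributes $O(Y)$. The
timers contribute at most $Y$, as a query adds
$O(\Lambda)\cdot\Delta\mu\le g\Delta\le\rho$ to them. Bundles of value $1$
contribute at most $B$. The final flush contributes $O(C)$, because all requests
lie within distance $C$ of the final depot position. Together with
Lemma~\ref{lem:leaders}, this gives
\[
A=O(B+Y+\lambda C)=O(X/P+\lambda(Y+C)).
\]
We substitute this into Lemma~\ref{lem:ripe}. As $\Lambda$ is large, we get
$X/P=O(\lambda(Y+C))$. By Lemma~\ref{lem:repair}, the expected cost of the
algorithm is $O(A+B+X/P)=O(\lambda(Y+C))$.
\end{proof}

\section{Algorithm for arbitrary inputs}\label{sec:general}

We will place the depot at sites that every solution has to visit. Requests far
from the depot go to the depot game, and the nearby ones form a smaller
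instance. The far requests gradually take buffer space away from that instance,
so we need a slightly more general problem.

An \emph{instance} has a starting site and a \emph{capacity} $c\ge0$. Each step
either brings a request or decreases $c$ by one. A \emph{solution} has at most
$c$ pending requests after each step, and it is \emph{complete} if it serves all
requests in the end. An algorithm with $u$ \emph{extra slots} may keep $c+u$
requests pending.

An instance is \emph{local of radius $\rho$} if all its requests are within
distance $\rho$ of the start and it has a solution of cost at most $\rho$. It is
\emph{$M$-short}, where $M\ge2$, if at every moment the number of requests so
far is at most $M(c+1)$. Online algorithms for such instances are told $\rho$
and $M$.

\paragraph{Zones.}
Given a site and a unit $d>0$, the \emph{central zone} consists of the sites
within distance $d$. Each other \emph{zone} consists of the sites on one side at
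a distance in $(r,2r]$, for $r=d,2d,4d,\dots$

\paragraph{Windows.}
Following~\cite{BCU12}, we cut the steps into \emph{windows}. A window ends
after the first step at which it contains at least $2c+1$ requests, so it never
contains more than $2c+2$. The \emph{base} of the first window is the starting
site, and the base of any other window is a median request of the preceding one.

A finished window has at least $c+1$ requests at or to the left of its median,
and likewise to the right. So every solution visits the median during that
window. Consequently, the path through the bases is no longer than any solution.
Moreover, if a solution pays $C_j$ in windows $j-1$ and $j$ together, then
during window $j$ it stays within distance $C_j$ of the base.

\medskip
The first lemma shows that the obstacle of~\cite{BBJ16} disappears when the
buffer shrinks only by a small fraction.

\begin{lemma}\label{lem:down}
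\begin{enumerate}
\item[(a)] There is an integer $Q_0=\Theta(\log n)$, $Q_0\ge\log n$, such that a
complete solution of cost $C$ yields a complete solution of cost $O(C)$ for the
capacities $c-\lfloor c/Q_0\rfloor$.
\item[(b)] There is an integer $Q=O(\log M)$ such that any $M$-short local
instance of radius $\rho$ has a complete solution of cost $O(\rho)$ for the
capacities $c-\lfloor c/Q\rfloor$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), let $d=1/2$. In (b), let $d=\rho/M^2$, and extend a solution of cost at
most $\rho$ to a complete one of cost $O(\rho)$. Let $R$ be the number of zones
needed to cover distances up to $n$ in (a), and up to $2\rho$ in (b). Let
$Q=2R$; in (a), this number is $Q_0$.

We follow the given solution. Whenever more than $c-\lfloor c/Q\rfloor$ requests
are pending after a step, we serve the fullest zone around the server by a
sweep. This zone has at least $(c+1)/Q$ pending requests. As $c$ never grows, no
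further sweep is needed until the given solution serves one of them. Unless the
zone is central, the movement of the given solution up to that moment pays for
the sweep, up to a constant factor.

In (a), the central zone has no pending requests. In (b), it is chosen at most
$MQ$ times, at a total cost of $O(MQd)=O(\rho)$.
\end{proof}

\begin{lemma}\label{lem:short}
A deterministic online algorithm solves any $M$-short local instance of radius
$\rho$ at cost $O(\rho\log M)$.
\end{lemma}

\begin{proof}
The server waits at the base of the current window. We use $R=O(\log M)$ zones
around the base, with the unit $d=\rho/M$. Whenever $c+1$ requests are pending,
we choose the fullest zone and sweep twice its outer radius. The chosen zone has
at least $(c+1)/R$ requests. So central zones are chosen at most $MR$ times, at
a total cost of $O(R\rho)$.

Fix a solution of cost at most $\rho$, with the costs $C_j$ defined above. A
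window has at most $2(c+1)$ requests, so it chooses any single zone at most
$2R+1$ times. Hence, the zones with inner radius $r\le2C_j$ cost $O(RC_j)$ in
window $j$, and $O(R\rho)$ in total.

Every other sweep \emph{charges} the real points at a distance in $(r/2,r)$ from
the base, on the side of its zone. These points separate the zone from the fixed
solution during the whole window. Fix a point $z$ and a maximal period in which
the solution stays on one side of $z$, say the left. We claim that $z$ is
charged at most $2R$ times in this period.

If all requests of the chosen zone arrived within the period, then they are
still pending in the fixed solution. This can happen at most $R$ times.
Otherwise, the zone has a request that survived all earlier sweeps charging $z$
in the period. An earlier sweep for a zone of inner radius $r_0$ reached beyond
$z+3r_0$, and the current zone ends before $z+3r/2$. So $r$ exceeds all earlier
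values $r_0$, which also happens at most $R$ times.

Integrating over the points $z$ within distance $\rho$ of the start, we bound
the total charge by $2R(\rho+2\rho)$. Each sweep costs at most a constant times
its charge.
\end{proof}

The next lemma connects instances with the depot game.

\begin{lemma}\label{lem:reduce}
Let $g$ and $K=3k+2$ satisfy~\eqref{eq:params}, and fix integers $Q\ge1$ and
$c_0\le k-g+1$. Suppose that $2Q$-short local instances of any radius $\rho$
and of capacity at most $c_0+g-1$ can be solved online with $u$ extra slots at
expected cost $\beta\rho$.

Then there is an online algorithm with $u+g-1$ extra slots for instances of
initial capacity $c_0$. Its expected cost, including the final service, is
$O(\lambda^2(\lambda+\beta)\,C)$ whenever the instance has a complete solution
of cost $C$ for the capacities $c-\lfloor c/Q\rfloor$.
\end{lemma}

\begin{proof}
We run the algorithm of Lemma~\ref{lem:key}, keeping the depot at the base of
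the current window. Window $j$ is processed in \emph{runs} with radii
$\rho=2^{-j},2^{1-j},2^{2-j},\dots$ A run starts with a query of weight $\rho$;
let $N$ be the answer. Requests that arrive in the run at a distance greater
than $\rho$ from the base are put aside, and $f$ denotes their current number.
The other requests are given to the assumed local algorithm, as an instance that
starts at the base and has capacity
\[
\hat c=c+g-1-N-f .
\]

The run \emph{fails} if, at its start or after including the next step, we would
have $\hat c<\lfloor c/Q\rfloor$ or this instance would have no solution of cost
at most $\rho$. The offending step is then left for the next run. When the run
fails or the window ends, the server returns to the base and performs a sweep of
radius $\rho$. The requests put aside then become arrivals of the depot game.

After each step, at most $N+f+\hat c+u=c+g-1+u$ requests are pending. The
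arrivals are legal, as $f>0$ implies $N+f\le k\le K/2$. The instance of a run is
local, and it is $2Q$-short since $2c+2\le2Q(\hat c+1)$. The answers are
deterministic, and hence so are the inputs of both subroutines. If $C=0$, the
server never moves, so we assume that $C\ge1$.

Let $C_j$ be the costs of the given solution, as defined above. We construct a
schedule. In window $j$, it has one sweep of radius $C_j$, placed right after
the last run with $\rho<C_j$, or at the start of the window if there is no such
run. A final sweep clears all remaining requests. Runs with $\rho\ge C_j$ put
aside only requests that the solution does not reach in window $j$. Thus, by
induction on $j$, all uncleared requests are pending in the solution during
these runs and at the end of each window. In particular, at most
$k+(2k+2)=K$ requests are ever uncleared. The cost of the schedule is $O(C)$.

Consider a run with $\rho\ge C_j$ whose query is not loose, so that at least
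$N-g+1$ requests are uncleared. Throughout the run, including its offending
step if there is one, the solution holds these requests and those put aside.
Hence, the number of other requests it holds is at most
\[
c-\lfloor c/Q\rfloor-(N-g+1)-f=\hat c-\lfloor c/Q\rfloor .
\]
In particular, $\hat c\ge\lfloor c/Q\rfloor$. Furthermore, walking from the base
to the server of the solution and then following it solves the instance of the
run at cost at most $C_j\le\rho$. So this run does not fail.

Therefore, each failed run has a loose query or has $\rho<C_j$. Runs of the
latter kind have total radius at most $\sum_j2C_j\le4C$. The radius of the last
run of window $j$ is either $2^{-j}$ or twice that of a failed run. By
Lemma~\ref{lem:key}(a), $Y=O(\lambda^2C+Y/\Lambda)$, and so $Y=O(\lambda^2C)$.
This argument applies to any prefix of the execution, so the number of runs is
finite. The runs cost $O((\beta+1)Y)$ in expectation, and the depot game costs
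$O(\lambda(Y+C))$ by Lemma~\ref{lem:key}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $Q_0$ from Lemma~\ref{lem:down}(a). Let $g=1+\lfloor k/(2Q_0)\rfloor$ and
$K=3k+2$; these values satisfy~\eqref{eq:params}. Let
$Q=\min\{Q_0,k+1\}=O(\Lambda)$. We apply Lemma~\ref{lem:reduce} twice.
\begin{enumerate}
\item Consider a $2Q$-short local instance of radius $\rho$ and capacity at most
$k-g+1$. By Lemma~\ref{lem:down}(b), it has a complete solution of cost
$O(\rho)$ for the capacities $c-\lfloor c/Q_1\rfloor$, where
$Q_1=O(\log\Lambda)$. Lemma~\ref{lem:short} solves $2Q_1$-short local instances
with $\beta=O(\lambda)$ and no extra slots. Thus, Lemma~\ref{lem:reduce} solves
our instance with $g-1$ extra slots at expected cost $O(\lambda^3\rho)$.

\item Now regard the actual input as an instance of constant capacity
$c_0=k-2(g-1)\ge k-\lfloor k/Q_0\rfloor$. Let $\mathrm{OPT}$ be the optimal cost
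for buffer $k$. Two applications of Lemma~\ref{lem:down}(a) give a complete
solution of cost $O(\mathrm{OPT})$ for the capacity
$c_0-\lfloor c_0/Q_0\rfloor=c_0-\lfloor c_0/Q\rfloor$. We apply
Lemma~\ref{lem:reduce} with the local algorithm just constructed, that is, with
$u=g-1$ and $\beta=O(\lambda^3)$.
\end{enumerate}
The resulting algorithm keeps at most $c_0+2(g-1)=k$ requests pending, and its
expected cost is $O(\lambda^5)\cdot\mathrm{OPT}$.
\end{proof}

\section{Lower bound for randomized algorithms}\label{sec:lower}

In our input, requests accumulate at exponentially spaced sites, and their
numbers double after memoryless delays. An online algorithm cannot tell at which
stage a trip to a site is most useful, whereas the offline algorithm can choose
the unusually long stages.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $q=\lfloor(\log\Lambda)/8\rfloor$, $L=2^{4q}\le\sqrt\Lambda$ and
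$\sigma=\sum_{s=0}^{q-1}2^{-s}\in[1,2)$. Let $b$ be the largest integer
satisfying the first inequality below. For large $\Lambda$, we have $b\ge q$ and
$\ln q\ge4$, which imply the second one:
\begin{equation}\label{eq:k}
\frac{bL}{\sigma}\Big(q-\frac{\ln q}{2}\Big)\le k\le\frac{bL}{\sigma}\Big(q-\frac{\ln q}{4}\Big).
\end{equation}

Each site $w\in\{1,2,4,\dots,2^{L-1}\}$ runs an independent stationary Markov
chain in continuous time. The chain repeats \emph{cycles} consisting of stages
$s=0,\dots,q-1$. Stage $s$ lasts $\xi\cdot w/2^s$, where $\xi$ is a fresh
exponential variable of mean $1$. When stage $s$ begins, a batch of requests
arrives at $w$ and brings the number of requests issued at $w$ in this cycle to
$b\cdot2^s$. We call these requests \emph{current} until the cycle ends. Stage
$s$ has stationary probability $2^{-s}/\sigma$, so a site has $bq/\sigma$
current requests in expectation.

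Each batch is followed by an anchor of $k+1$ requests at site $0$, and together
they form a \emph{block}. At time $0$, an initial block issues all current
requests, in the order of their sites. The input ends at a large time $T$.

\emph{Online cost.} Fix a deterministic online algorithm; it may even know the
past of all chains. Let $Z(t)$ be the number of current requests that it has
already served at time $t$. By~\eqref{eq:k},
$\mathbf E[Z(t)]\ge bLq/\sigma-k\ge bL\ln q/8$.

The algorithm visits site $0$ in each block. So if it pays $r$ in a block, it
serves requests only at sites $w\le r$. A site $w$ in stage $s$ has $b\cdot2^s$
current requests. Given the past, they remain current for an expected time of at
most $2w/2^s$. Hence, the block contributes at most $\sum_{w\le r}2bw\le4br$ to
the expectation of $\int_0^TZ(t)\,dt$. It follows that the expected online cost
is at least $TL\ln q/32$.

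\emph{Offline cost.} Call a stage \emph{long} if $\xi>\ln q$, which has
probability $1/q$. The offline server serves the whole initial block, and then
it waits at site $0$. It makes a trip to $w$ for the duration of a batch in
three cases: the batch starts a cycle, it starts a long stage, or it would
otherwise overflow the buffer.

Let $U_w$ be zero during long stages, and the number of current requests at $w$
during the other ones. Between blocks, at most $U_w$ requests are pending at
$w$. Since $\mathbf E[\xi\cdot\mathbf 1_{\xi>\ln q}]=(1+\ln q)/q$, we have
$\mathbf E[U_w]=b(q-\ln q-1)/\sigma$.

A batch at $w$ can cause an overflow only if $\sum_{w'\ne w}U_{w'}>k-b\cdot2^q$.
By~\eqref{eq:k}, this sum then exceeds its mean by at least $bL/4$. The sum is
independent of the chain at $w$, and its variance is at most $Lb^24^q$. By
Chebyshev's inequality, the overflow has probability at most
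$16\cdot4^q/L\le1/q$.

Thus, there are at most three trips per cycle in expectation. Cycles at $w$
occur at rate $1/(\sigma w)$, and a trip costs $2w$. The expected offline cost
is therefore at most $6TL+O(n)$. Letting $T\to\infty$, Yao's principle gives a
competitive ratio of $\Omega(\ln q)=\Omega(\log\log\Lambda)$.
\end{proof}

\end{document}
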